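# Gap-Dependent Regret Linear in the Dimension for Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how gap-dependent regret in linear MDPs depends on the feature dimension $d$ and the number of actions $A$ when the initial state is fixed or i.i.d. Zhang, Zheng, and Xue (2026) proved a lower bound $\Omega(dH^3\log K/\Delta_{\min})$ for all algorithms and a lower bound $\Omega(d^2H^3/\Delta_{\min})$ for ellipsoidal optimism, both with two actions and a fixed initial state. Here $H$ is the horizon, $K$ the number of episodes, and $\Delta_{\min}$ the minimum gap. We show that the smaller bound is attainable up to logarithmic factors. With $\kappa=\min\{d,\log A\}$, we give a polynomial-time algorithm with expected regret $\tilde O(d\kappa H^3/\Delta_{\min}+d\kappa^2H^6)$. It allows arbitrary state spaces and ties between optimal actions, and it does not know the gap. We also prove a matching lower bound $\Omega(d\kappa H^3/\Delta_{\min})$. For polynomially many actions, the entire upper bound is linear in $d$, and ellipsoidal optimism is suboptimal by a factor of $d$ up to logarithms.

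## 1 Introduction

Reinforcement learning (RL) with linear function approximation replaces the size of the state space by the dimension of a known feature map. The standard model is the linear Markov decision process (MDP), for which Jin et al. (2020) proved regret $\tilde O(\sqrt{d^3H^4K})$. He et al. (2023) improved the leading term to $\tilde O(d\sqrt{H^3K})$ with LSVI-UCB++.

When every suboptimal action loses at least $\Delta_{\min}$, regret can be polylogarithmic in $K$. He et al. (2021) obtained $\tilde O(d^3H^5/\Delta_{\min})$. Zhang, Zheng, and Xue (2026) showed that LSVI-UCB++ achieves $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$, and that no algorithm based on persistent ellipsoidal optimism improves this leading term. Their lower bound for unrestricted algorithms is smaller by a factor of $d$, and they left this discrepancy open.

Both of their lower bounds use two actions and a fixed initial state. Even in this setting, their results do not decide whether the second factor of $d$ is due to the algorithms or to the problem. Removing it faces two obstacles:

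- Least squares on adaptively chosen features can require confidence radius $\sqrt d$ in a single direction (Lattimore, 2023).
- Collecting new data after each policy update avoids this bias, but the usual elliptical-potential argument allows order $dH$ updates.

This leads to the following question:

*Can a single algorithm have gap-dependent regret linear in $d$ on all linear MDPs with few actions, and how many actions make $d^2$ necessary?*

We answer both parts for fixed or i.i.d. initial states.

**Our contributions.** Write $\kappa=\min\{d,\log A\}$.

(i) **An upper bound linear in the dimension.** Theorem 3.1 gives expected regret $\tilde O(d\kappa H^3/\Delta_{\min}+d\kappa^2H^6)$. With two actions, this matches the general lower bound of Zhang, Zheng, and Xue whenever $\Delta_{\min}\le H^{-3}$. This range does not shrink with $d$.

(ii) **A separation from ellipsoidal optimism.** Together with their structural lower bound, Theorem 3.1 shows that persistent ellipsoidal optimism loses a factor of $d$ against the minimax rate, up to logarithms.

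(iii) **A matching lower bound for every action-set size.** Theorem 3.2 gives $\Omega(d\kappa H^3/\Delta_{\min})$. Up to logarithmic factors, the second factor of $d$ is therefore necessary exactly when $\log A$ is of order $d$ or larger.

| Algorithm | Expected regret | Reference |
|---|---|---|
| LSVI-UCB | $\tilde O(d^3H^5/\Delta_{\min})$ | He et al. (2021) |
| LSVI-UCB++ | $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ | Zhang, Zheng, and Xue (2026) |
| Ellipsoidal optimism, $A=2$ | $\Omega(d^2H^3/\Delta_{\min})$ | Zhang, Zheng, and Xue (2026) |
| Any algorithm, $A=2$ | $\Omega(dH^3\log K/\Delta_{\min})$ | Zhang, Zheng, and Xue (2026) |
| Guarded-LSVI | $\tilde O(d\kappa H^3/\Delta_{\min}+d\kappa^2H^6)$ | Theorem 3.1 |
| Any algorithm | $\Omega(d\kappa H^3/\Delta_{\min})$ | Theorem 3.2 |

*Table 1. The first two upper bounds also allow adversarial initial states, whereas ours does not. All three lower bounds use a fixed initial state.*

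(iv) **Technical novelty.**

**Exploration in $H\log A$ updates.** A multiplicative policy update builds an experimental design for all policies in $\lceil H\log A\rceil$ rounds. Its analysis uses geometric means and no elliptical potential. With so few rounds, every estimate can use new data.

**Guarded execution.** Eliminating actions separately at each step would allow $H$ small losses in one episode. We instead abandon exploration at a random time, at a rate set by the estimated loss divided by the local uncertainty. This controls the total loss of an episode while keeping the greedy policies covered.

## 2 Preliminaries

**Notation.** We write $x\wedge y=\min\{x,y\}$, and $[x]_{[a,b]}$ for the projection of $x$ onto $[a,b]$. The symbols $\tilde O$ and $\lesssim$ hide universal constants and fixed powers of $\log(2dHK)$. They hide no dependence on $A$.

**Episodic Markov decision processes.** The state space is measurable, and there are $A\ge2$ actions and $H$ steps. We regard the step $h$ as part of the state and write $z=(s,a)$. Rewards $r(z)\in[0,1]$ are known. For a function $f$ of the next state, $\mathbb Pf(z)$ and $\mathbb Vf(z)$ are its conditional mean and variance. Initial states are drawn independently from an unknown law $\nu_1$, which may be a point mass.

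**Policy and value functions.** Policies may be randomized and history dependent. We use the usual value functions $V^\pi,V^\star,Q^\star$. All value functions and their estimates vanish at step $H+1$. If $\pi^k$ is played in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi^k})(s_1^k).$$
The symbol $\mathbb E_\mu$ denotes expectation over a new trajectory of policy $\mu$, with past data held fixed.

**Suboptimality gap.** Let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, and let $\Delta_{\min}$ be the infimum of its positive values. The expected regret of one episode of $\mu$ is $\mathbb E_\mu\sum_h\Delta(z_h)$.

**Linear Markov decision processes.** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $\mathbb P(\cdot\mid z)=\langle\phi(z),\theta_h(\cdot)\rangle$ at step $h$. The unknown vector measures satisfy $\|\theta_h(E)\|_2\le\sqrt d$ for every measurable $E$.

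## 3 Theoretical Guarantees

### 3.1 Algorithm

The algorithm divides rewards by $H$, so that $0\le V^\star\le1$. Its parameters are
$$L=\lceil\log_2(2dHK)\rceil,\qquad \zeta=2^{-L},\qquad B=\lceil H\log A\rceil,\qquad M=H^3B,$$
$$\beta_j=3(L-j)+2,\qquad \Gamma=3L+3,\qquad \Lambda=36L^2(\Gamma+1),\qquad \bar v=27\Gamma^4H.$$
Let $m$ be the smallest multiple of $32$ that is at least $128\log(4dHAK^4)$.

**Batches.** Fix a policy $\mu$, a positive weight function $v$, and a size $n$. A *batch* consists of $n$ new episodes of $\mu$. At a given step it provides transitions $(z_t,s_t')_{t\le n}$. The *leverage* of a pair $z$ at that step is
$$\ell(z)=\frac1{v(z)}\min\Big\{\sum_t\alpha_t^2v(z_t):\ \sum_t\alpha_t\phi(z_t)=\phi(z)\Big\}\in(0,\infty].\tag{1}$$
If $\ell(z)<\infty$, the batch predicts $\mathbb Pf(z)$ by $\sum_t\alpha_tf(s_t')$, using the minimizing $\alpha$. This is weighted least squares.

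**Calibration.** $\operatorname{Calibrate}(\mu,v,n)$ draws $m$ batches. At each $z$, it returns the $(m/32)$-th largest of their leverages. The same episodes serve all steps.

**Designs.** A *design* $\mathcal D$ consists of $v$, $n$, policies $\mu_1,\dots,\mu_I$, and their calibrated leverages $\ell_1,\dots,\ell_I$. Its width is
$$w_{\mathcal D}(z)=4\Big(v(z)\Big/\sum_i\ell_i(z)^{-1}\Big)^{1/2}.$$

**Estimation.** $\operatorname{Estimate}(\mathcal D,f,q)$ draws $m$ groups, each containing $q$ new batches from every $\mu_i$. At each $z$, a group averages its batches' predictions with weights proportional to their inverse leverages. It reports $0$ if all its leverages are infinite. The output is the median over the groups.

**Guards.** Given a rate function $\lambda\ge0$ and a fallback policy $\pi$, a proposal policy $p$ is *guarded* as follows. At state $s$, draw $a$ from $p$ and play it with probability $e^{-\lambda(s,a)}$. At the first rejection, switch to $\pi$ for the current step and all remaining steps.

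**Algorithm 1: $\operatorname{Cover}(\lambda,\pi,v,n)$**

Let $p_1$ be uniform. For $i=1,\dots,B$:

1. Let $\mu_i$ be $p_i$ guarded by $(\lambda,\pi)$. Set $\ell_i=\operatorname{Calibrate}(\mu_i,v,n)$.
2. For $h=H,\dots,1$, define the following functions at step $h$.
   - Start from $g=H$ and repeat the next update $L+1$ times. Calibrate a design $\mathcal D'$ with the single policy $\mu_i$, weight $H(g+1/n)$, and size $H^2n$, and set
   $$g\leftarrow\big[\operatorname{Estimate}(\mathcal D',U_i,1)+w_{\mathcal D'}\big]_{[0,H-h]}.$$
   - Set
   $$R_i=e^{-\lambda}\big((\ell_i\wedge1)+g\big),\qquad U_i(s)=\sum_ap_i(a\mid s)R_i(s,a),$$
   $$p_{i+1}(a\mid s)=p_i(a\mid s)R_i(s,a)/U_i(s).$$

Return the design formed by $v$, $n$, and $(\mu_i,\ell_i)_{i\le B}$.

**Algorithm 2: Guarded-LSVI**

At step $h$, let $C_j=\beta_j+(H-h+1)/H$. A state is *$j$-capped* if $V_j(s)=C_j$.

Initialize $V_0=C_0$, $W_0=b_0=\Gamma$, $v_0=\bar v$, $\lambda_0=0$, and any deterministic Markov policy $\pi_0$. Run epochs $j=1,2,\dots$, stopping as soon as $K$ episodes have been played.

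1. Set $\mathcal D_j=\operatorname{Cover}(\lambda_{j-1},\pi_{j-1},v_{j-1},2^j)$ and $b_j=b_{j-1}\wedge(2H^{-3/2}w_{\mathcal D_j})$.
2. Set $E_j=\operatorname{Estimate}(\mathcal D_j,V_{j-1},H^3)$, using the same episodes for all steps.
3. For $h=H,\dots,1$, consider four functions of the next state:
$$f_1=V_j,\qquad f_2=W_j,\qquad f_3=W_j^2/\Gamma,\qquad f_4=V_j^2/(H\Gamma^2).$$
For every $1\le i\le j$, estimate $\mathbb Pf_1$ by $E_i+\operatorname{Estimate}(\mathcal D_i,V_j-V_{i-1},H^2)$. Estimate each other target $f$ by $\operatorname{Estimate}(\mathcal D_i,f,H^2)$.

   Let $\hat{\mathbb P}f(z)$ be the estimate from a design attaining the minimum $b_j(z)$, projected onto $[0,\Gamma]$. If $b_j(z)=\Gamma$, set it to $0$. At step $h$, define
$$\begin{aligned}
\pi_j(s)&\in\arg\max_a\,(r+\hat{\mathbb P}V_j+\beta_jb_j)(s,a),\\
V_j(s)&=C_j\wedge(r+\hat{\mathbb P}V_j+\beta_jb_j)(s,\pi_j(s)),\\
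W_j(s)&=(\beta_j+1)\wedge\big((\beta_j+2)b_j+\hat{\mathbb P}W_j\big)(s,\pi_j(s)),\\
v_j&=\big[\tfrac1H+H\Gamma^2\hat{\mathbb P}f_4-(\hat{\mathbb P}V_j)^2+25\Gamma^3H\hat{\mathbb P}f_3+26\Gamma^3Hb_j\big]_{[1/H,\bar v]},\\
c_j(s,a)&=\big(V_j(s)-r(s,a)-\hat{\mathbb P}V_j(s,a)\big)\,\mathbb I[V_j(s)<C_j],\\
\lambda_j(s,a)&=(1+1/L)\lambda_{j-1}(s,a)+\frac{c_j(s,a)}{\Lambda(W_j(s)+\zeta)}.
\end{aligned}$$

Here $V_j$ is an optimistic value, $W_j$ bounds its excess over $V^{\pi_j}$, and $c_j$ estimates the loss from one action.

The sampling schedule is deterministic, and at most $L$ epochs are started. Each function can be evaluated at a state using stored regressions and that state's features and rewards. The running time is therefore polynomial in $d,A,H,K$.

### 3.2 Gap-Dependent Regret Upper Bound

**Theorem 3.1.** *On every linear MDP with i.i.d. initial states, Guarded-LSVI satisfies*
$$\mathbb E[\operatorname{Regret}(K)]\le\tilde O\left(\min\left\{\frac{d\kappa H^3}{\Delta_{\min}},\ \sqrt{d\kappa H^3K}\right\}+d\kappa^2H^6\right).$$
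*When $\log A>d$, it is run after the action pruning described in Appendix E.*

The proof is in Appendix E. We have not optimized the power of the logarithm or the horizon dependence of the additive term.

### 3.3 A Separation from Persistent Ellipsoidal Optimism

Let $d\ge15$, $H\ge16$, and $\Delta_{\min}\le H/16$. Theorem 3.2 of Zhang, Zheng, and Xue (2026) shows that every persistent ellipsoidal optimistic algorithm has expected regret at least $2^{-33}d^2H^3/\Delta_{\min}$ on some two-action instance with a fixed initial state. It requires $K$ to exceed a threshold polynomial in the problem and algorithm parameters.

For $\Delta_{\min}\le H^{-3}$, Guarded-LSVI has regret $\tilde O(dH^3/\Delta_{\min})$ on *all* two-action linear MDPs with a fixed initial state. For polynomial episode budgets, the worst cases therefore differ by a factor of $d$, up to logarithms.

Guarded-LSVI lies outside their class. It does not explore greedily, and its confidence intervals need not hold at all states simultaneously.

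### 3.4 A General Gap-Dependent Regret Lower Bound

**Theorem 3.2.** *Let $d\ge200$, $A\ge8$, $H\ge4$, $0<\delta\le H/16$, and $K\ge d\kappa H^3/\delta^2$. For every algorithm, there is a linear MDP with $A$ actions, a fixed initial state, and $\Delta_{\min}\ge\delta$ such that*
$$\mathbb E[\operatorname{Regret}(K)]\ge c\,d\kappa H^3/\delta,$$
*where $c>0$ is universal.*

The proof is in Appendix F. For $2\le A<8$, we can instead use Theorem 3.3 of Zhang, Zheng, and Xue. It gives $\Omega(dH^3\log K/\delta)$ when $d\ge7$, $H\ge8$, $\delta\le H/4$, and $K\ge(dH^3/\delta^2)^2$. Combining these bounds with Theorem 3.1 gives the minimax rate.

**Corollary 3.3.** *Let $d\ge200$, $A\ge2$, $H\ge8$, $\delta\le1/(\kappa H^3)$, and $K\ge(dH^3/\delta^2)^2$. The minimax expected regret over linear MDPs with i.i.d. initial states and $\Delta_{\min}\ge\delta$ is*
$$\tilde\Theta\big(d\min\{d,\log A\}H^3/\delta\big).$$

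## 4 Proof Sketch of Theorem 3.1

Every estimate uses new data, so it is accurate at each fixed pair with high probability. All next-state distributions at a step are dominated by $2d$ times one probability measure. The learner is therefore unlikely ever to visit a state at which an existing estimate fails (Appendix C).

The update in Algorithm 1 telescopes:
$$p_{B+1}(a\mid s)=\frac1A\prod_{i=1}^B\frac{R_i(s,a)}{U_i(s)}\le1.$$
Taking geometric means turns this into a Bellman inequality that holds for every action and loses only $A^{1/B}\le e^{1/H}$ per step. Each $\mu_i$ has expected capped leverage $O(d/n)$ on its own data. The inequality transfers this bound to all policies, up to their first rejection (Lemma D.1).

Next, the optimism multipliers $\beta_j$ decrease with $j$. This forces each later greedy policy to be nearly optimal at the accuracy of every earlier epoch (Lemma D.2). With high probability, such a policy accumulates total rejection rate at most one (Lemma D.3). Consequently, the design also covers the fallback part of the next epoch's trajectories (Lemma E.1).

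Finally, let $D_j=V_j-r-\mathbb PV_j$. The guard keeps $\sum_hD_j(z_h)$ within logarithmic factors of the largest uncertainty on the trajectory. Coverage and the law of total variance then give, on average over the data,
$$\mathbb E_\mu\Big[\sum_hD_j(z_h)\,\mathbb I\Big[\sum_hD_j(z_h)>x\Big]\Big]\lesssim\frac{dH}{2^jMx}+\frac{dH}{2^j}.$$
The first-positive-gap argument converts this into a regret bound with $x=\Delta_{\min}/(2H)$. Only $\tilde O(mM2^j)$ episodes use the $j$-th guard, and summing over $j$ proves the theorem.

## 5 Conclusion

For fixed or i.i.d. initial states and gaps at most $1/(\kappa H^3)$, the minimax gap-dependent regret of linear MDPs is $\tilde\Theta(d\kappa H^3/\Delta_{\min})$. With few actions, the quadratic dimension dependence of ellipsoidal optimism is avoidable in polynomial time.

Our algorithm replays policies, so its guarantee does not extend to adversarial initial states. We also do not determine the optimal additive term, which matters for larger gaps.

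## References

- A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- M. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT, 2019.
- C. Dann, T. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.
- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.
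- J. He, D. Zhou, and Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. ICML, 2021.
- J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- Q. Liu, G. Weisz, A. György, C. Jin, and C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. NeurIPS, 2023.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- S. Silvey, D. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. Communications in Statistics, 1978.
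- Y. Song and M. Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.
- A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. ICML, 2019.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.
- H. Zhang, Z. Zheng, and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
- Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
- Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
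- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

---

Appendix A discusses related work. Appendices B–E prove the upper bound, with rewards in $[0,1/H]$ until the final rescaling. Appendix F proves the lower bound.

## A Related Work

**Near-optimal RL.** Zhao et al. (2026) obtain a variance-dependent bound whose worst case is $\tilde O(d\sqrt{H^3K}+d^5H^4)$. In linear bandits, Auer (2002) and Chu et al. (2011) reduce the dimension dependence for finite action sets by separating the design from the observed noise. Yang and Wang (2019) obtain sample complexity linear in $d$ using a simulator and anchor pairs. Wagenmaker and Jamieson (2022) use experimental design for policy identification in linear MDPs.

**Gap-dependent RL.** The closest work is Zhang, Zheng, and Xue (2026). We use their localization at the first positive gap, which has a precedent in Dann et al. (2021). We also use the waiting-state layout of their general lower bound. Limitations of optimism in linear bandits appear in Lattimore and Szepesvári (2017) and Song and Zhou (2022).

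**Sources of the techniques.**

- The update in Algorithm 1 has the form of the reward-weighted update of Dayan and Hinton (1997) and the multiplicative design algorithm of Silvey et al. (1978). Cohen et al. (2019) analyze the latter by telescoping over a known finite set of vectors. Lemma D.1 carries this idea to an unknown MDP.
- Optimistic critics built from new on-policy data appear in Liu et al. (2023).
- The leave-one-out leverage bound is as in Cohen et al. (2015), and median amplification goes back to Nemirovsky and Yudin (1983).
- We use reference-advantage decomposition (Zhang, Zhou, and Ji, 2020), variance weighting as in He et al. (2023), and more than one level of optimism, as in Agarwal et al. (2023).
- Lemma B.1 is a barycentric-spanner argument (Awerbuch and Kleinberg, 2008) for coverability (Xie et al., 2023).
- Appendix F follows the principle of bounding information by prediction redundancy (Yang and Barron, 1999).

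## B Auxiliary Lemmas

**Lemma B.1.** *For every step $h$, there is a probability measure $\nu_{h+1}$ such that $\mathbb P(\cdot\mid z)\le2d\,\nu_{h+1}$ for all pairs $z$ at that step.*

*Proof.* Choose features $\phi(z_1),\dots,\phi(z_{d'})$ that form a basis of the feature span and have volume at least half the supremum over such bases. By Cramer's rule, every feature has coefficients of absolute value at most $2$ in this basis. Hence $\mathbb P(\cdot\mid z)\le2\sum_i\mathbb P(\cdot\mid z_i)$. Take $\nu_{h+1}$ to be the average of these $d'\le d$ distributions. ∎

**Lemma B.2.** *Let $\xi_h\in[0,a]$ be adapted, with $\mathbb E[\sum_{h'>h}\xi_{h'}\mid\mathcal F_h]\le a$ for $0\le h\le H$. Then $\Pr(\sum_h\xi_h>3ax)\le2^{-x}$ for every positive integer $x$.*

*Proof.* The case $x=1$ is Markov's inequality. When a partial sum first exceeds $3a(x-1)$, it exceeds that level by at most $a$. The remainder then exceeds $2a$ with conditional probability at most $1/2$. Induct on $x$. ∎

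**Lemma B.3.** *Every policy satisfies $\mathbb E_\mu(\sum_h\mathbb VV^\star(z_h)-12L)_+\le\zeta$.*

*Proof.* Since $0\le\mathbb PV^\star(s,a)\le V^\star(s)\le1$,
$$\mathbb VV^\star\le\mathbb P[(V^\star)^2]-(V^\star)^2+2(V^\star-\mathbb PV^\star).$$
By telescoping, every remaining sum has conditional expectation at most $2$. Lemma B.2 bounds the probability of exceeding $12L$ by $\zeta^2$. The sum is at most $H\le1/\zeta$. ∎

## C Probability Events

Call a calibrated leverage $\ell_i$ *good at $z$* if a new batch with the same $(\mu_i,v,n)$ has leverage greater than $\ell_i(z)$ with probability at most $1/16$.

**Lemma C.1.** *Condition on the history before a calibration of $\mu_i$. At every step,*
$$\mathbb E\,\mathbb E_{\mu_i}[\ell_i(z_h)\wedge1]\le64d/n.$$
*For each fixed $z$, the calibration is good at $z$ with probability at least $1-e^{-m/128}$.*

*Proof.* Append an independent pair $z$ from $\mu_i$ to one batch, and form the matrix whose $n+1$ rows are the corresponding vectors $\phi/\sqrt v$. The leverage score of the last row is $\ell(z)/(1+\ell(z))$, interpreted as $1$ if $\ell(z)=\infty$. The scores are exchangeable and sum to at most $d$. Thus $\mathbb E[\ell(z)\wedge1]\le2d/n$. The $(m/32)$-th largest of $m$ nonnegative numbers is at most $32$ times their mean, which proves the first claim.

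For the second, let $x=\inf\{y\in[0,\infty]:\Pr(\ell(z)>y)\le1/16\}$. Then $\Pr(\ell(z)\ge x)\ge1/16$. By the Chernoff bound, at least $m/32$ batches have leverage at least $x$, except with probability $e^{-m/128}$. In that case $\ell_i(z)\ge x$, so the calibration is good. ∎

**Lemma C.2.** *Suppose that $f$ is fixed before a call, that $\mathbb Vf\le\rho^2v$ at all pairs of the step, and that all calibrations of $\mathcal D$ are good at $z$. Then, with conditional probability at least $1-e^{-m/8}$,*
$$|\operatorname{Estimate}(\mathcal D,f,q)(z)-\mathbb Pf(z)|\le\rho\,w_{\mathcal D}(z)/\sqrt q.\tag{2}$$

*Proof.* We may assume the width is finite. In one group, let $\Pi$ be the sum of the inverse leverages at $z$. Give each batch of $\mu_i$ the nominal weight $1/\ell_i(z)$. In expectation, at most $1/16$ of the total nominal weight belongs to batches whose leverage exceeds $\ell_i(z)$. Markov's inequality gives
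$$\Pi\ge\frac q2\sum_i\ell_i(z)^{-1}$$
with probability at least $7/8$.

Conditional on the sampled pairs at this step, the next states are independent. By linearity of $\mathbb Pf$ and (1), each batch with finite leverage is unbiased and has variance at most $\rho^2v(z)\ell(z)$. The group estimate therefore has variance at most $\rho^2v(z)/\Pi$. By Chebyshev's inequality, a group satisfies (2) with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. ∎

**The corrected run.** Assign $\rho=H^{-1/2}$ to the calls in Line 3 of Algorithm 2, and $\rho=1$ to all other calls. For the analysis, consider a run that replaces an estimate by the true $\mathbb Pf(z)$ wherever (2) fails. In this *corrected run*, (2) holds everywhere by construction. Appendix D deduces from this, deterministically, that every call satisfies its variance condition $\mathbb Vf\le\rho^2v$.

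**Lemma C.3.** *The actual and corrected runs can be coupled to have the same first $K$ trajectories with probability at least $1-1/K$.*

*Proof.* At most $K$ calls finish in these episodes, and each involves at most $K$ policies. Let $\mathcal B_h$ be the set of step-$h$ states at which any of these calls is corrected for some action. Lemmas C.1 and C.2 and Fubini's theorem give
$$\mathbb E\,\nu_h(\mathcal B_h)\le2AK^2e^{-m/128}.$$

Corrections made before an episode are determined by its past. By Lemma B.1, the probability that some episode visits a previously corrected state is at most $4dHAK^3e^{-m/128}\le1/K$.

The policy, weights, and target used for an episode are all fixed before it. Their values at a state depend only on stored data and on earlier estimates at that same state. Until a previously corrected state is visited, the two runs therefore take the same actions and store the same data. ∎

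The expected regrets of the two runs differ by at most $1$. We analyze the corrected run from now on, and may let it complete all $L$ epochs.

## D Properties of Value Function Estimates

For a call to Algorithm 1 with $n\le2^L$, define
$$\omega=\prod_{i=1}^B(\ell_i\wedge1)^{1/B},\qquad X=\frac{dH}n+\frac1B\sum_{i=1}^B\mathbb E_{s\sim\nu_1}U_i(s).$$

**Lemma D.1.** *All calls within Algorithm 1 satisfy their variance conditions. Moreover:*

(a) $\mathbb EX\lesssim dH/n$.

(b) *Every policy $\pi'$ satisfies* $\mathbb E_{\pi'}\big[e^{-\sum_h\lambda(z_h)}\sum_h\omega(z_h)\big]\le eX$.

(c) *The returned design satisfies $w_{\mathcal D}\le4\sqrt{2v\omega/B}$ wherever $\omega\le1/2$.*

*Proof.* At step $h+1$ we have $0\le U_i\le H-h$. By (2), every iterate $g$ is at least $\mathbb PU_i$. Hence $\mathbb VU_i\le H\,\mathbb PU_i\le H(g+1/n)$, as required.

(a) Let $\ell'$ be the calibrated leverage in one inner update. If $\ell'\le1$, then (2) gives $g_{\rm new}\le\mathbb PU_i+8\sqrt{H(g+1/n)\ell'}$. Otherwise $g_{\rm new}\le H$. In both cases,
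$$g_{\rm new}\le\mathbb PU_i+\frac{g+1/n}{2H}+32H^2(\ell'\wedge1).$$
After $L+1$ updates,
$$g\le(1+1/H)\mathbb PU_i+\xi,\qquad \xi=\frac2n+32H^2\sum_{t=1}^{L+1}(\ell'_t\wedge1).$$
The inner batches have size $H^2n$, so Lemma C.1 gives $\mathbb E\,\mathbb E_{\mu_i}\xi(z_h)\lesssim d/n$.

Let $I_h$ indicate that no rejection occurred before step $h$, and set $x_h=\mathbb E\,\mathbb E_{\mu_i}[I_hU_i(s_h)]$. By the definitions of the guard and of $U_i$,
$$x_h=\mathbb E\,\mathbb E_{\mu_i}\big[I_{h+1}((\ell_i\wedge1)+g)(z_h)\big]\le(1+1/H)x_{h+1}+\tilde O(d/n).$$
Thus $x_1\lesssim dH/n$.

(b) Let $\bar U=\prod_iU_i^{1/B}$. Since $p_{B+1}\le1$ and $A^{1/B}\le e^{1/H}$,
$$e^{1/H}\bar U(s)\ge\prod_iR_i(s,a)^{1/B}\ge e^{-\lambda(s,a)}\big(\omega+\mathbb P\bar U\big)(s,a).$$
The last step uses $g\ge\mathbb PU_i$ and the fact that the geometric mean is superadditive and concave on the nonnegative orthant. Iterating along a trajectory of $\pi'$ gives
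$$\mathbb E_{\pi'}\sum_he^{-\sum_{t\le h}\lambda(z_t)}\omega(z_h)\le e\,\mathbb E_{s\sim\nu_1}\bar U(s)\le eX.$$
This implies (b) because $\lambda\ge0$.

(c) By the arithmetic-geometric mean inequality,
$$\sum_i\ell_i^{-1}\ge\sum_i\big((\ell_i\wedge1)^{-1}-1\big)\ge B(1/\omega-1)\ge B/(2\omega).\qquad∎$$

Write $\omega_j,X_j$ for these quantities in epoch $j$, and set $X_0=dH$. Then
$$X_j\ge H\zeta,\qquad \mathbb EX_j\lesssim dH2^{-j}.\tag{3}$$
Part (c), together with $b_j\le\Gamma$ and $\bar v\lesssim M$, gives
$$b_j\lesssim\sqrt{v_{j-1}\omega_j/M}+\omega_j,\qquad b_j^2\lesssim\omega_j.\tag{4}$$

Next define
$$D_j(s,a)=V_j(s)-r(s,a)-\mathbb PV_j(s,a),\qquad Y_j=V_j-V^{\pi_j},$$
$$u_j=1/H+\mathbb VV_j+25\Gamma^2H\,\mathbb P[W_j^2].$$

**Lemma D.2.** *For $1\le j\le L$, the following hold everywhere.*

(a) *We have $0\le c_j\le2D_j$ and $V_j\ge V^\star$. At the action $\pi_j(s)$, we have $D_j\le(\beta_j+1)b_j$. At states that are not $j$-capped, every action satisfies $(\beta_j-1)b_j\le D_j\le2c_j$.*

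(b) $Y_j\le W_j\le5Y_j$.

(c) *For $0\le i<j$,* $Y_j\le\Gamma(V_i-V_j)\le\Gamma W_i$.

(d) $u_j\le v_j\le u_j+52\Gamma^3Hb_j$. *This also holds for $j=0$.*

*Furthermore, all calls in Lines 2 and 3 of Algorithm 2 satisfy their variance conditions.*

*Proof.* The four targets take values in $[0,\Gamma]$. By (2), each satisfies $|\hat{\mathbb P}f-\mathbb Pf|\le b_j$.

(a) At a capped state, $c_j=0$. Also $D_j\ge0$ there, because the cap decreases by $1/H\ge r$ per step. At any other state, $c_j\ge\beta_jb_j\ge2b_j$ and $|c_j-D_j|\le b_j$. These give the comparisons with $c_j$ and the lower bound on $D_j$. The upper bound at $\pi_j(s)$ follows from the definition of $V_j$. Finally, $D_j\ge0$ implies $V_j\ge V^\star$ by backward induction.

(b) Use backward induction and the identity $Y_j=D_j+\mathbb PY_j$ at the action $\pi_j(s)$. We have $Y_j\le\beta_j+1$ and
$$Y_j\le(\beta_j+1)b_j+\mathbb PW_j\le(\beta_j+2)b_j+\hat{\mathbb P}W_j.$$
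Hence $Y_j\le W_j$. At a capped state, $Y_j\ge\beta_j$, so $W_j\le5Y_j$. Otherwise, since $\beta_j\ge2$,
$$W_j\le(\beta_j+3)b_j+\mathbb PW_j\le5D_j+5\mathbb PY_j=5Y_j.$$

(c) Again use backward induction. If $s$ is $i$-capped, then $V_i(s)-V_j(s)\ge3$, while $Y_j(s)\le\Gamma$. This case includes $i=0$. Otherwise, at $a=\pi_j(s)$,
$$D_i-D_j\ge(\beta_i-1)b_i-(\beta_j+1)b_j\ge b_j\ge D_j/\Gamma.$$
The first inequality of (c) now follows from $V_i-V_j=D_i-D_j+\mathbb P(V_i-V_j)$. The second follows from $V_i-V_j\le V_i-V^\star\le Y_i\le W_i$.

(d) Before the term $26\Gamma^3Hb_j$ is added, the expression defining $v_j$ estimates $u_j$ with error at most
$$(H\Gamma^2+2\Gamma+25\Gamma^3H)b_j\le26\Gamma^3Hb_j.$$
Projection preserves both inequalities because $1/H\le u_j\le\bar v$. The case $j=0$ follows from $v_0=\bar v$ and $b_0=\Gamma$.

For the variance conditions, let $1\le i\le j$. Part (d) gives $\mathbb VV_{i-1}\le v_{i-1}$. By (b) and (c), each of $|V_j-V_{i-1}|$, $f_2$, and $f_3$ is at most $5\Gamma W_{i-1}$. The corresponding variances are therefore at most $v_{i-1}/H$. Finally, $\mathbb Vf_4\le H^{-2}\le v_{i-1}/H$. ∎

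**Lemma D.3.** *Let $j\ge1$. Starting from any state and following $\pi_j$, the remaining sum of $\lambda_j(z_h)$ is at most $1$ with probability at least $1-\zeta^3$.*

*Proof.* Fix $1\le i\le j$ and let $y=V_i-V^{\pi_j}+\zeta$. By Lemma D.2,
$$\zeta\le y\le\Gamma+1,\qquad y\le(\Gamma+1)(W_i+\zeta).$$
Along $\pi_j$, we have $\mathbb Py=y-D_i\le ye^{-D_i/y}$. Therefore
$$y(s_h)\exp\Big(\sum_{t<h}D_i(z_t)/y(s_t)\Big)$$
is a supermartingale. Since $y=\zeta$ at the terminal step, Markov's inequality gives
$$\Pr\Big(\sum_hD_i(z_h)/y(s_h)>6L\Big)\le(\Gamma+1)\zeta^{-1}e^{-6L}\le\zeta^3/L.$$
Outside the union of these events, $\sum_hc_i/(W_i+\zeta)\le12L(\Gamma+1)$ for every $i\le j$. The claim follows from
$$\lambda_j\le\frac e\Lambda\sum_{i=1}^j\frac{c_i}{W_i+\zeta}.\qquad∎$$

## E Proof of Theorem 3.1

Let $\mathcal G_j$ consist of all policies obtained by guarding an arbitrary proposal policy with $(\lambda_j,\pi_j)$. We also allow these policies to switch to $\pi_j$ voluntarily after observing any state. Every episode used to build or replay $\mathcal D_{j+1}$ follows a policy in $\mathcal G_j$.

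**Lemma E.1.** *Let $j\ge1$ and $\mu\in\mathcal G_j$. There is a policy $\pi'$ such that every trajectory function $F\in[0,F_{\max}]$ satisfies*
$$\mathbb E_\mu F\le e(L+1)\,\mathbb E_{\pi'}\big[e^{-\sum_h\lambda_{j-1}(z_h)}F\big]+\zeta^3F_{\max}.$$
*The expectation on the right is at most $\mathbb E_{\mu'}F$ for some $\mu'\in\mathcal G_{j-1}$.*

*Proof.* Let $\pi'$ behave like $\mu$, except that it accepts proposals with probability $e^{-(\lambda_j-\lambda_{j-1})}$. Since $\lambda_j-\lambda_{j-1}\ge\lambda_j/(L+1)$, concavity gives
$$1-e^{-\lambda_j}\le(L+1)\big(1-e^{-(\lambda_j-\lambda_{j-1})}\big).$$

Compare the two laws on trajectories augmented with the proposals and the switching decision. Each accepted proposal contributes $e^{-\lambda_{j-1}}$ to the likelihood ratio of $\mu$ to $\pi'$. There is at most one rejection, and it contributes at most $L+1$.

By Lemma D.3, the sum of $\lambda_{j-1}\le\lambda_j$ over the fallback steps is at most $1$, except with $\mu$-probability $\zeta^3$. Outside that event, the likelihood ratio is at most $e(L+1)e^{-\sum_h\lambda_{j-1}(z_h)}$. This proves the inequality.

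For the last claim, let $\mu'$ be $\pi'$ guarded by $(\lambda_{j-1},\pi_{j-1})$. The weighted expectation equals $\mathbb E_{\mu'}[F\,\mathbb I[\text{this guard never rejects}]]$. ∎

**Lemma E.2.** *Let $j\ge1$, $\mu\in\mathcal G_j$, and $W^{\max}=\max_hW_j(s_h)$. For every $y>0$,*
$$\Pr_\mu(W^{\max}>y)\lesssim\frac{X_j}{My^2}+\frac{X_j+X_{j-1}}y.$$

*Proof.* Put $T=\sum_h\omega_j(z_h)$ and $S=\sum_hb_j(z_h)$.

**Crude bounds.** Lemmas D.1(b) and E.1, with (3) and (4), give
$$\mathbb E_\mu T\lesssim X_j,\qquad \mathbb E_\mu\sum_hb_j(z_h)^2\lesssim X_j\qquad(\mu\in\mathcal G_j).\tag{5}$$
By Lemma D.2, a state $s$ at step $h$ satisfies
$$W_j(s)\le5\Gamma\,\mathbb E_{\pi_j}\Big[\sum_{t\ge h}b_j(z_t)\,\Big|\,s_h=s\Big].\tag{6}$$
Switching voluntarily at step $h$ keeps a policy in $\mathcal G_j$. Jensen's inequality and Cauchy–Schwarz therefore yield
$$\mathbb E_\mu W_j(s_h)^2\lesssim HX_j.\tag{7}$$
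The second bound in (5) and the bound (7) also hold trivially for $j=0$.

**Variance-aware bound.** Define
$$Z=\Big(\sum_h\mathbb VV^\star(z_h)-12L\Big)_++H\sum_h\mathbb P[W_{j-1}^2](z_h)+H^3\sum_hb_{j-1}(z_h)^2.$$
We have $\mathbb VV_{j-1}\le2\mathbb VV^\star+2\mathbb P[W_{j-1}^2]$ and $Hb_{j-1}\le1/H+H^3b_{j-1}^2$. Lemma D.2(d) thus gives
$$\sum_hv_{j-1}(z_h)\lesssim1+Z.$$

Under every policy in $\mathcal G_{j-1}$, Lemma B.3 and the crude bounds show that $Z$ has mean $\lesssim H^3X_{j-1}$. Since $Z\lesssim H^4$, Lemma E.1 and (3) extend this bound to $\mathcal G_j$. Only the crude bounds are used at level $j-1$, so logarithmic factors do not accumulate over epochs.

By (4) and Cauchy–Schwarz,
$$S\lesssim\sqrt{(1+Z)T/M}+T\lesssim\sqrt{T/M}+Z/M+T.$$
Since $M\ge H^3$, we can write $S\le S'+S''$ with nonnegative terms satisfying
$$\mathbb E_\mu(S')^2\lesssim X_j/M,\qquad \mathbb E_\mu S''\lesssim X_j+X_{j-1}\qquad(\mu\in\mathcal G_j).\tag{8}$$

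**Maximal inequality.** Modify $\mu$ to switch at the first state where $W_j>y$, if it has not already switched. This does not change the probability of reaching such a state. At that state, (6) shows that the conditional mean of $S'$ or of $S''$ exceeds $y/(10\Gamma)$. Jensen's and Markov's inequalities, applied to (8), complete the proof. ∎

**Lemma E.3.** *Let $j\ge1$, $\mu\in\mathcal G_j$, and $\mathsf D=\sum_hD_j(z_h)$. For every $x>0$,*
$$\mathbb E_\mu\big[\mathsf D\,\mathbb I[\mathsf D>x]\big]\lesssim\frac{X_j}{Mx}+X_j+X_{j-1}.$$

*Proof.* The process
$$\mathbb I[\text{no switch through step }h]\exp\Big(\sum_{t\le h}\lambda_j(z_t)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, the rates accumulated before the switch exceed $3L$ with probability at most $\zeta^3$. Lemma D.3 controls the rates after the switch.

Also, $D_j\in[0,\Gamma]$, and each remaining sum of $D_j$ has conditional expectation at most $\Gamma$ by telescoping. Lemma B.2 therefore applies. Altogether, with probability at least $1-3\zeta^3$,
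$$\sum_h\lambda_j(z_h)\le4L,\qquad \mathsf D\le9\Gamma L.$$

On this event, we claim that
$$\mathsf D\le8\Lambda L\,(W^{\max}+\zeta).$$
If no capped state is visited, this follows from $D_j\le2c_j\le2\Lambda(W_j+\zeta)\lambda_j$. Otherwise $W^{\max}\ge\beta_j\ge2$, and it follows from $\mathsf D\le9\Gamma L$.

The exceptional event contributes at most $3\zeta^3H\Gamma$ to the expectation. With $y_0=\max\{\zeta,x/(16\Lambda L)\}$, we obtain
$$\mathbb E_\mu\big[\mathsf D\,\mathbb I[\mathsf D>x]\big]\lesssim\zeta+\mathbb E_\mu\big[W^{\max}\,\mathbb I[W^{\max}>y_0]\big].$$
Now integrate the tail bound of Lemma E.2, using $W^{\max}\le\Gamma$, $\log(\Gamma/\zeta)\lesssim1$, and (3). ∎

**Regret of one episode.** Let $\delta=\Delta_{\min}/H$ be the minimum gap after rescaling. Fix $j\ge1$ and $\mu\in\mathcal G_j$. Put $G=\sum_h\Delta(z_h)$, and let $\tau$ be the first step with a positive gap.

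We have $D_j-\Delta=(V_j-V^\star)-\mathbb P(V_j-V^\star)$. Given the trajectory through $z_\tau$, the sum of this difference from $\tau$ onward has expectation $(V_j-V^\star)(s_\tau)\ge0$. Since $D_j\ge0$,
$$\mathbb E_\mu G\le\mathbb E_\mu\big[\mathsf D\,\mathbb I[G>0]\big]\le x\Pr_\mu(G>0)+\mathbb E_\mu\big[\mathsf D\,\mathbb I[\mathsf D>x]\big].$$

For $x=\delta/2$, the first term on the right is at most $\mathbb E_\mu G/2$. Alternatively, we may take $x=\sqrt{X_j/M}$. Lemma E.3 gives
$$\mathbb E_\mu G\lesssim\min\left\{\frac{X_j}{M\delta},\sqrt{\frac{X_j}M}\right\}+X_j+X_{j-1}.$$
Averaging over the data and using (3), an episode with a policy in $\mathcal G_j$ has expected regret
$$\lesssim\min\left\{\frac{dH}{2^jM\delta},\sqrt{\frac{dH}{2^jM}}\right\}+\frac{dH}{2^j}.\tag{9}$$
This is also true for $j=0$, because an episode has regret at most $1$.

**Summation.** Let $N_j$ count the episodes among the first $K$ that build or replay $\mathcal D_{j+1}$, and put $n=2^{j+1}$. There are three contributions:

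- Algorithm 1 uses $B\big(m+2(L+1)mH^3\big)n$ episodes.
- Line 2 of Algorithm 2 uses $mMn$ episodes.
- Line 3 uses at most $4LmMn$ episodes over all epochs.

Thus $N_j$ is deterministic and $N_j\lesssim\min\{K,mM2^j\}$. Multiply (9) by $N_j$, sum over $0\le j<L$, and apply Lemma C.3. The expected regret with rescaled rewards is
$$\lesssim\min\big\{mdH/\delta,\sqrt{mdHK}\big\}+mMdH.$$
Multiply by $H$, and use $m\lesssim\log A$ and $M\lesssim H^4\log A$. This proves the theorem with $\log A$ in place of $\kappa$.

**Action pruning.** Suppose $\log A>d$, and return to the original reward scale. Partition $[0,1]\times[-1,1]^d$ into cubes of side $1/(2dH^2K)$. At each state, retain only the first action whose vector $(r,\phi)$ falls in each cube, and pad with duplicates to a common number of actions. The logarithm of this number is $\lesssim d$.

Since $Q^\star=r+\langle\phi,w_h\rangle$ with $\|w_h\|_2\le H\sqrt d$, actions in one cube have optimal values within $1/(HK)$ of each other. Pruning therefore adds at most $1$ to the total regret.

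If $\Delta_{\min}>1/(HK)$, an optimal action survives at every state and the retained gaps are unchanged. Otherwise, the claimed gap-dependent bound already dominates the trivial bound $HK$ up to a constant. This completes the proof. ∎

## F Proof of Theorem 3.2

**Construction of the hard-instance family.** Set
$$A'=\min\{A,\lfloor e^{d/64}\rfloor\},\qquad D=\lceil24\log A'\rceil,\qquad n=\lfloor(d-4)/D\rfloor,$$
$$H'=\lfloor H/2\rfloor,\qquad \epsilon=4\delta/H\le1/4.$$
Then $A'\ge8$, $\log A'\le\kappa$, $\log A'=\Omega(\kappa)$, and $n\ge d/(4D)$.

Choose $x_1,\dots,x_{A'}\in\{\pm D^{-1/2}\}^D$ with pairwise inner products at most $1/2$. Such vectors exist because a random pair violates this condition with probability at most $e^{-D/8}\le(A')^{-3}$. Assign $x_a$ to action $a$, and let any extra actions duplicate action $1$.

The states are an initial waiting state $w$, decision states $y_1,\dots,y_n$, and absorbing states $g,b$. Only $g$ gives reward, equal to $1$ per step. Before step $H'$, the waiting state moves to each $y_i$ with probability $1/(nH)$ and otherwise stays put. From step $H'$ onward, it moves to $b$.

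For every $i$ and $2\le t\le H'$, draw an independent uniform index $u_{i,t}\in\{1,\dots,A'\}$. Action $a$ at $y_i$ and step $t$ leads to $g$ with probability
$$\tfrac12+\epsilon\langle x_a,x_{u_{i,t}}\rangle,$$
and otherwise to $b$. At other steps this probability is $1/2$.

Any action with the wrong vector has gap at least $(H-t)\epsilon/2\ge\delta$. All other gaps vanish.

**Verification of the linear structure.** Give $w,g,b$ one coordinate each, with their transition laws as the coordinate measures. Use one further coordinate $e_0$ and $n$ blocks of dimension $D$. Set
$$\phi(y_i,a)=(e_0+x_a^{(i)})/\sqrt2,$$
where $x_a^{(i)}$ is $x_a$ placed in block $i$.

The measure for $e_0$ is $\sqrt2$ times the uniform law on $\{g,b\}$. At steps $2\le t\le H'$, block $i$ has vector mass $\sqrt2\epsilon x_{u_{i,t}}$ at $g$ and the opposite mass at $b$. At other steps it has zero measure. These choices reproduce the transitions, with $\|\phi\|_2=1$ and $\|\theta_t(E)\|_2^2\le5+2n\epsilon^2\le d$.

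**A single decision problem.** Fix $(i,t)$ and all other hidden indices, and put
$$N=\left\lfloor\frac{\log^2A'}{64\epsilon^2}\right\rfloor\ge1.$$
Encode the outcome of a visit as $\sigma=+1$ for $g$ and $\sigma=-1$ for $b$. On the unit ball, the loss
$$\vartheta\mapsto-\log\big(\tfrac12+\sigma\epsilon\langle x_a,\vartheta\rangle\big)$$
is convex and $4\epsilon$-Lipschitz. Run projected online gradient descent from zero with step size $1/(4\epsilon\sqrt N)$. Over any prefix of at most $N$ visits, its regret against each unit vector is at most $4\epsilon\sqrt N$ (Zinkevich, 2003).

Let $\mathbb Q$ be the interaction law in which outcomes at $(y_i,t)$ are drawn from these online predictions. It does not depend on $u=u_{i,t}$. For $k\le N$, the regret bound shows that the history through the action at the $k$-th visit has likelihood ratio
$$\frac{d\mathbb P_u}{d\mathbb Q}\le e^{4\epsilon\sqrt N}\le\sqrt{A'}.$$
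The events that this visit occurs and uses $x_u$ are disjoint over $u$. Averaged over $u$, the probability that it occurs and uses the correct vector is therefore at most $(A')^{-1/2}<1/2$.

The total number of visits is binomial, with a law independent of the algorithm and the hidden indices. Its mean is at least $K/(2nH)\ge8N$. By Chebyshev's inequality, at least $N$ visits occur with probability at least $3/4$. Hence, for each $k\le N$, the $k$-th visit occurs and is a mistake with average probability at least $1/4$.

**Averaging over the family.** Summing over $i$, $t$, and $k$, the average expected regret is at least
$$\frac{n(H'-1)N\delta}{4}=\Omega\left(\frac{d}{\log A'}\cdot H\cdot\frac{H^2\log^2A'}{\delta^2}\cdot\delta\right)=\Omega\left(\frac{d\kappa H^3}{\delta}\right).$$
Some fixed member of the family has at least this expected regret. ∎
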